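\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Root}{\mathrm{Root}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Asymmetric Entry: The Exact Tractability Threshold of\\ Linear Multi-Sequence Approximation, and the Hardness of\\ Nearly Common-Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs for multi-sequence stochastic approximation (MSA) with a nonmonotone main sequence, federated or not, assume that eliminating the inner sequences leaves a gradient field. We determine what can be computed without this assumption when the main mapping is an explicit symmetric linear system on a box, plus a fixed coupling $C$ that acts on finitely many coordinates. Let $\delta(C)$ be the uniform distance from $C$ to the gradient fields. For every continuous $C$, finding an $\epsilon$-root takes polynomial time if $\epsilon>\delta(C)$ and is PPAD-complete if $\epsilon<\delta(C)$. If a matrix is symmetric except for one entry, which is off by $\omega$, the threshold is exactly $\omega/4$. The threshold $\tau^2/4$ appears for two $\tau$-heterogeneous linear clients, each of which is a gradient system. We then prove that computing a Nash equilibrium of a two-player game is PPAD-complete even when \emph{the two payoff matrices differ in a single entry}, and even at inverse-polynomial accuracy. When the matrices agree, a largest entry is an equilibrium.
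\end{abstract}

\section{Introduction}
Stochastic approximation (SA) \cite{rm} looks for a zero of a mapping from noisy evaluations. Its double-sequence \cite{borkar} and multi-sequence \cite{shen} versions run several recursions together in order to solve
\begin{equation}\tag{MSA}\label{msa}
\PP(x,z^1,\dots,z^N)=0,\qquad \Sm^n(z^{n-1},z^n)=0\quad (n\in[N]),\qquad z^0=x .
\end{equation}
Each inner equation has a unique solution. Substituting these solutions into $\PP$ gives the \emph{reduced mapping} $\PP(x)$. Tarzanagh, Li, Sharma and Oymak \cite{fedmsa} introduced the federated problem, in which each mapping is aggregated over $M$ clients, and proposed FedMSA to solve it.

\paragraph{Challenge of a Missing Potential in \eqref{msa}.}
The appeal of \eqref{msa} is that it covers root finding beyond minimization. However, the analyses of a nonmonotone main sequence in \cite{shen,fedmsa} use a function whose gradient is $\PP(x)$. In \cite{fedmsa} this hypothesis enters in the proof of the main theorem. It holds for exact hypergradients, but federation can destroy it: averaging the mappings of two clients that each have a potential can produce a system that has none.

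General root finding is as hard as Brouwer's problem, so some hypothesis is needed. One would still expect tractability when the system is linear, the inner sequence is a scalar, and the potential fails in just one matrix entry. The corresponding expectation is correct for zero-sum games, which stay tractable under a rank-one perturbation \cite{adsul}. We show that it is wrong for systems with a potential, and we find the exact accuracy at which it fails.

\paragraph{Contributions:}
\begin{itemize}
\item \textbf{An Exact Threshold for Every Coupling.} Replacing the coupling by a nearest gradient field is optimal among polynomial-time methods, unless all of PPAD is solvable in polynomial time. Under the same proviso, every accuracy is attainable exactly when the coupling is conservative; see Theorem~\ref{thm:main}.
\item \textbf{Federated Linear Approximation (Sec.~\ref{sec:fed}).} A single asymmetric entry makes a linear system on a box PPAD-complete. Such an entry arises from two conservative clients with arbitrarily small heterogeneity; see Corollary~\ref{cor:fed}.
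\item \textbf{Nearly Common-Payoff Games (Sec.~\ref{sec:games}).} Two players who agree on the value of every outcome except one face the full difficulty of the Nash equilibrium problem; see Theorem~\ref{thm:games} and Table~\ref{tab}.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Problem} & \textbf{Structure} & \textbf{Complexity}\\
\midrule
Linear system on a box & symmetric & polynomial (descent)\\
& quadratic min--max & PPAD-hard \cite{quad}\\
& \textbf{symmetric plus one entry $\omega$} & \textbf{threshold at $\omega/4$}\\
\midrule
Bimatrix game $(G,G')$ & general & PPAD-complete \cite{cdt}\\
& $G+G'$ of fixed rank & polynomial \cite{kt}\\
& $G=G'$ & linear time\\
& \textbf{$G-G'$ has one nonzero entry} & \textbf{PPAD-complete}\\
\bottomrule
\end{tabular}
\caption{Complexity for polynomially bounded coefficients and inverse-polynomial accuracy. The bold rows are proved here.}\label{tab}
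\end{table}

\section{Our Setting and Proposed Reduction}
We write $[n]=\{1,\dots,n\}$, $e_i$ for the coordinate vectors, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. The map $\clip$ projects each coordinate onto $[0,1]$. We work on a box, as in projected SA, so that a solution always exists.

\begin{definition}\label{def:root}
A point $x\in\prod_i[l_i,u_i]$ is an \emph{$\epsilon$-root} of a mapping $F$ if, for every $i$,
\[
x_i>l_i\ \Rightarrow\ F_i(x)\le\epsilon,\qquad x_i<u_i\ \Rightarrow\ F_i(x)\ge-\epsilon .
\]
It is \emph{$\epsilon$-stationary} for $f$ if it is an $\epsilon$-root of $\nabla f$. We apply the same terms to a block of coordinates, with the others held fixed.
\end{definition}

\begin{definition}
The \emph{potential gap} of a continuous mapping $C:[0,1]^k\to\R^k$ is
\[
\delta(C)=\inf_{V\in C^\infty(\R^k)}\ \max_{y\in[0,1]^k}\|C(y)-\nabla V(y)\|_\infty .
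\]
\end{definition}
The gap vanishes exactly when $C$ is the gradient of a $C^1$ function.

Let $y=(x_1,\dots,x_k)$. We consider instances of \eqref{msa} whose inner sequences read only $y$, and whose main mapping is $Ax+b+(\PP_0(y,z^1,\dots,z^N),0)$ with $A$ symmetric. Let $C(y)$ be the value of $\PP_0$ at the inner solutions. The reduced mapping is then
\begin{equation}\label{reduced}
\PP(x)=Ax+b+(C(y),0),\qquad x\in[0,1]^d .
\end{equation}
Every $C$ arises in this way, from $\Sm^1=z-C(y)$ and $\PP_0=z$.

\begin{definition}
The input to $\Root(C,\epsilon)$ is an integer $L\ge1$ in unary, a symmetric $A\in\mathbb Q^{d\times d}$ and $b\in\mathbb Q^d$, where $d\ge k$ and all entries lie in $[-L,L]$. The output is an $\epsilon$-root of \eqref{reduced}.
\end{definition}
The data are explicit and free of noise, so hardness also applies to stochastic and federated methods.

\subsection{The Proposed Framework}
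The algorithm is simple: choose a nearly optimal $V$ and descend on $\frac12x^\top Ax+b^\top x+V(y)$. The matching reduction starts from a function $E$ whose approximate critical points all solve a PPAD-hard problem. We obtain $E$ from a gadget of Bernasconi and Castiglioni \cite{bc}. Three steps follow.

\textbf{Many Unstable Directions, One Scalar.} At infinity $E$ is an indefinite quadratic, so descent escapes. We add a radial term that makes it confining. The negative eigenvalues then cross zero one at a time, and a single scalar feedback keeps the field nonzero during every crossing (Lemma~\ref{lem:scalar}).

\textbf{Any Circulation Drives the Scalar.} If $\epsilon<\delta(C)$, there is a closed loop along which $C$ does positive work against every error of size $\epsilon$ (Lemma~\ref{lem:loop}). We tie $y$ to this loop and make it go around many times as the scalar moves. This exerts a large force on the scalar, whose sign is set by the direction of travel. It is the reason the threshold is exact.

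\textbf{From Circuits to Matrices.} All functions involved have circuits of constant depth. Their gradients can therefore be reproduced by a quadratic with polynomially bounded coefficients, even when each auxiliary equation has a constant error (Lemma~\ref{lem:compile}).

\subsection{Federated Linear Double-Sequence Approximation}\label{sec:fed}
Fix a rational $\tau>0$. Let $s_1=1$, $s_2=-1$ and $c_m=\tau(e_1+s_me_2)$. Client $m\in\{1,2\}$ holds
\begin{equation}\tag{Fed-Lin}\label{fedlin}
\PP^m(x,z)=Ax+b+s_mz\,c_m,\qquad \Sm^m(x,z)=z-\ip{c_m}{x},\qquad z\in\R .
\end{equation}
The inner mappings are $1$-strongly monotone in $z$. Each client's Jacobians are within $\tau$ of the average Jacobians, which is the kind of heterogeneity bound used in \cite{fedmsa}. On its own, client $m$ has the potential $\frac12x^\top Ax+b^\top x+\frac{s_m}{2}\ip{c_m}{x}^2$. The averaged system has inner solution $z=\tau x_1$ and reduced mapping
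\begin{equation}\label{oneentry}
\PP(x)=Ax+b+\omega\,x_1e_2,\qquad \omega=\tau^2 .
\end{equation}

These are the compositional mappings of \cite[Sec.~2.3]{fedmsa} for the layers $f^{m,0}(x)=(x,\ip{c_m}{x})$ and $f^{m,1}(w,z)=\frac12w^\top Aw+b^\top w+\frac{s_m}2z^2$, after eliminating $w=x$. The asymmetry appears because those mappings average products of local Jacobians, whereas the true gradient is a product of averages. Our hardness concerns their roots. Approximate stationary points of the compositional objective itself remain easy to find.

\subsection{Nearly Common-Payoff Games}\label{sec:games}
In a bimatrix game $(G,G')$, mixed strategies $p,q$ earn $p^\top Gq$ and $p^\top G'q$. They form an \emph{$\epsilon$-Nash equilibrium} if neither player can gain more than $\epsilon$ by deviating. They are \emph{$\epsilon$-well-supported} if every action that is played is within $\epsilon$ of a best response.

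Suppose that $G'=G+\omega e_ie_j^\top$. Projected gradient play is then a linear double-sequence scheme: both players ascend $p^\top Gq+zq_j$ while a scalar $z$ tracks $\omega p_i$. The usual reductions to bimatrix games \cite{dgp,cdt} spread probability over many blocks of actions by means of a large zero-sum game, which is unavailable here. We use a cycle along which the common payoff keeps increasing, closed by the single disputed entry (Lemma~\ref{lem:cycle}). At second order, the same entry also supplies the asymmetric term of \eqref{oneentry}.

\section{Complexity Analysis}
\begin{assumption}\label{ass}
The dimension $k$, the continuous coupling $C:[0,1]^k\to\R^k$ and the accuracy $\epsilon>0$ are fixed. They are not part of the input.
\end{assumption}
We call a search problem PPAD-complete if it is polynomial-time equivalent to End-of-Line \cite{papa}.

\begin{theorem}\label{thm:main}
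Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(a)] If $\epsilon>\delta(C)$, then $\Root(C,\epsilon)$ is solvable in polynomial time.
\item[(b)] If $\epsilon<\delta(C)$, then $\Root(C,\epsilon)$ is PPAD-complete.
\end{enumerate}
\end{theorem}

\begin{corollary}[\textbf{One Entry, Two Clients}]\label{cor:fed}
Fix $\omega,\epsilon>0$. Finding an $\epsilon$-root of $Ax+b+\omega x_1e_2$ on $[0,1]^d$ takes polynomial time if $\epsilon>\omega/4$ and is PPAD-complete if $\epsilon<\omega/4$. In particular, the threshold for \eqref{fedlin} is $\tau^2/4$.
\end{corollary}

\begin{theorem}[\textbf{Games}]\label{thm:games}
For every constant $c>0$, it is PPAD-complete to find a $T^{-c}$-Nash equilibrium of a game $G,G'\in[0,1]^{T\times T}$ in which $G$ and $G'$ differ in exactly one entry. The same holds for exact equilibria.
\end{theorem}

\textbf{Comparison with previous results}: The closest explicit hardness result we know is for quadratic min--max problems \cite{quad}. Their linear systems are symmetric within each player's block, with no constant bound on the number of asymmetric entries between the blocks. Corollary~\ref{cor:fed} needs one such entry and gives the exact attainable residual.

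For games, rank one of $G+G'$ allows exact solution in polynomial time \cite{adsul}. Any fixed rank allows a fully polynomial approximation scheme \cite{kt}, although exact solution is PPAD-hard at rank three \cite{mehta}. Theorem~\ref{thm:games} shows that there is no such hierarchy for $G-G'$. Already at rank one, such a scheme would solve all of PPAD in polynomial time.

\section{Related Work}
\noindent\textbf{Multi-Sequence Stochastic Approximation}.
Linear two-timescale SA is well understood without constraints and under stability assumptions on the reduced matrix \cite{konda,kaledin}, which we do not impose. Shen and Chen \cite{shen} treat a main sequence that is strongly monotone or has a potential, and \cite{fedmsa} extends the latter case to heterogeneous clients. The idea behind Theorem~\ref{thm:main}(a) is standard. In games it appears as approximation by a nearest potential game \cite{candogan}. Our contribution is its optimality.

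\noindent\textbf{Complexity of Equilibria and Stationary Points.}
PPAD-completeness of Nash equilibria is due to \cite{dgp,cdt}, and we follow their method of encoding variables in blocks of actions. Networks that mix coordination edges and zero-sum edges are also hard \cite{cai}. Min--max optimization over a product domain was shown to be PPAD-hard in \cite{bc}, and to need exponentially many queries in \cite{queries}. Lemma~\ref{lem:minmax} is a version of the result of \cite{bc} and uses their gadget. We include a proof because we need constant depth. Simulating a smooth objective by a quadratic on a box goes back to \cite{fghs} and is also used in \cite{quad}. Lemma~\ref{lem:compile} follows this idea, in a form that tolerates constant residuals. Lemma~\ref{lem:loop} is the classical construction of a potential from the absence of positive cycles, as in \cite{rock}.

\section{Conclusions and Discussion}
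For a symmetric linear system with a fixed coupling, the distance from the coupling to the gradient fields is the exact limit of efficient root finding. Thus the potential in the analysis of MSA cannot be traded for linearity, a scalar inner sequence or low heterogeneity. One disputed payoff also suffices for the full complexity of two-player games.

These are worst-case computational statements, and they give no lower bound on communication. In the hard instances, the entries of $A$ are polynomially larger than the coupling. We leave open the boundary case $\epsilon=\delta(C)$, and the complexity of the games in Theorem~\ref{thm:games} at constant accuracy.

\appendix

\section{Proof for Multi-Sequence Approximation}
For some constant $\rho\in(0,1)$, it is PPAD-hard to find a $\rho$-well-supported equilibrium of a polymatrix game with bounded payoffs and two actions per player \cite{rub}. Let $u_i$ be the probability of player $i$'s second action, and let $F_i(u)$ be the payoff of the first action minus that of the second. The task is then to find a $\rho$-root on $[0,1]^n$ of an affine mapping $F(u)=Du+F(0)$ with polynomially bounded coefficients. Fix such an $F$. A point \emph{decodes} if a $\rho$-root of $F$ can be computed from it in polynomial time.

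We write $\poly$ for a bound polynomial in $n$. It may depend on parameters already chosen, but never on those still to be chosen. Large parameters are polynomially bounded integers, and small ones are inverse-polynomial rationals. Fix a standard smooth nondecreasing step $\alpha$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

\begin{definition}
A function is \emph{shallow} if it is computed by a circuit with $O(1)$ layers, constructible in polynomial time, of the following form.
\begin{itemize}
\item Each gate outputs $g(\ell)$. Here $\ell$ is an affine form in the inputs and the outputs of earlier layers, with polynomially bounded rational coefficients. The output of the circuit is also such a form.
\item Each $g:\R\to\R$ is $C^2$. On $[-B,B]$, the functions $g,g',g''$ are bounded by a polynomial in $(n,B)$, and $g$ can be evaluated to accuracy $1/B$ in time polynomial in $(n,B)$.
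\end{itemize}
\end{definition}
Shallow functions are closed under polynomial-size sums. Since $4st=(s+t)^2-(s-t)^2$, they are also closed under boundedly many products and compositions. Their values and first two derivatives are polynomially bounded on polynomially bounded sets.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:minmax}
There are a shallow $f:\R^m\to\R$, signs $s_l\in\{\pm1\}$ of which an even number $p\ge2$ are negative, and a small $\eta_1$, such that every $\eta_1$-root of $(s_l\partial_lf)_{l\in[m]}$ on $[0,1]^m$ decodes.
\end{lemma}
\begin{proof}
Let $B\ge\|D\|+2$ be a polynomial bound on $|F_l(x)|+|(D^\top(x-x'))_l|$ over $l\in[n]$ and $x,x'\in[0,1]^n$. Put
\[
\kappa=\rho/(2B),\qquad H=\lceil4n/\kappa^2\rceil,\qquad \eta_1=\min\{\rho/2,1/H\},
\]
and let $K\ge2$ be chosen below. The variables are $u\in[0,1]^n$ and a pair $x_{i\sigma j},x'_{i\sigma j}\in[0,1]^n$ for each $i\in[n]$, $\sigma\in\{\pm1\}$ and integer $|j|\le H(K+1)$. The primed variables have sign $-1$, so $p$ is even. Define
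\begin{gather*}
f=\sum_{i,\sigma,j}\Big[a_{i\sigma}\ip{F(x_{i\sigma j})}{x_{i\sigma j}-x'_{i\sigma j}}+M_{i\sigma j}\|x_{i\sigma j}-x'_{i\sigma j}\|^2\Big],\\
a_{i\sigma}=\alpha(\sigma F_i(u)/\rho),\qquad M_{i\sigma j}=\sigma Ku_i-j/H .
\end{gather*}
Consider an $\eta_1$-root at which no $x_{i\sigma j}$ is a $\rho$-root of $F$. We show that $u$ is one.

Fix a pair and drop its indices. Let $g=aF(x)+2M(x-x')$. Then $-\nabla_{x'}f=g$ and $\nabla_xf=g+aD^\top(x-x')$. If $x_l>x'_l$, then $x_l>0$ and $x'_l<1$, so
\[
-\eta_1\le g_l\le\eta_1-a(D^\top(x-x'))_l .
\]
The case $x_l<x_l'$ is symmetric. Hence
\begin{equation}\label{pair}
\|x-x'\|_\infty\le\min\Big\{1,\frac{aB+\eta_1}{2|M|}\Big\}.
\end{equation}
Let $T_{i\sigma}=\sum_j\|x_{i\sigma j}-x'_{i\sigma j}\|^2$. As $j$ varies, the numbers $HM_{i\sigma j}$ form a progression with step one.
\begin{itemize}
\item If $a_{i\sigma}=0$, then \eqref{pair} gives $T_{i\sigma}\le n\big(2+2\sum_{r\ge1}(2r)^{-2}\big)\le3n$.
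\item If $a_{i\sigma}=1$, consider the at least $H$ pairs with $|M|\le1$. For these, $\|\nabla_xf-F(x)\|\le B\|x-x'\|$. Since $x$ is not a $\rho$-root of $F$, we have $\|x-x'\|>\kappa$. Thus $T_{i\sigma}\ge4n$.
\end{itemize}
By \eqref{pair} and the harmonic sum, $\sum_j\|x_{i\sigma j}-x'_{i\sigma j}\|_\infty\le\poly\cdot\log K$. This bounds the terms that come from differentiating the factors $a$, and so
\[
|\partial_{u_i}f-K(T_{i,+}-T_{i,-})|\le\poly\cdot\log K .
\]
Choose $K$ so that the right side is below $Kn-1$. If $F_i(u)>\rho$, then $a_{i,+}=1$ and $a_{i,-}=0$. Hence $\partial_{u_i}f>1$, which forces $u_i=0$. Likewise, $F_i(u)<-\rho$ forces $u_i=1$.
\end{proof}

Assign the values $\lambda_l=-\frac12,-\frac32,\dots,-(p-\frac12)$ to the coordinates with $s_l=-1$, and $\lambda_l=1$ to the others. Let $\Lambda=\mathrm{diag}(\lambda_l)$ and $Q(v)=\frac12v^\top\Lambda v$.

\begin{lemma}\label{lem:E}
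There are a shallow $E:\R^m\to\R$, a large $R\ge1$ and a small $\eta_2$ such that $E=Q$ on $\{\|v\|^2\ge2R^2\}$, and every $v\in\R^m$ with $\|\nabla E(v)\|_\infty\le\eta_2$ decodes.
\end{lemma}
\begin{proof}
Choose a small $\zeta\le1$ such that $\|\nabla f(v)-\nabla f(\clip\, v)\|_\infty\le\eta_1/2$ on $[-\zeta,1+\zeta]^m$. Let
\[
\theta(t)=t\big[\alpha(-t/\zeta)+\alpha((t-1)/\zeta)\big],\qquad \Theta(t)=\int_0^t\theta .
\]
Thus $\theta$ vanishes on $[0,1]$, satisfies $t\theta(t)\ge0$, and equals $t$ outside $[-\zeta,1+\zeta]$. Let $\tilde f(v)=(1-\alpha(\|v\|^2-4m))f(v)$, and choose a small $\sigma$ with $\sigma\|\nabla\tilde f\|_\infty\le\zeta/8$ everywhere. Put
\[
E_0(v)=\sigma\tilde f(v)+\sum_l\lambda_l\Theta(v_l),\qquad \eta_2=\min\{\zeta/8,\ \sigma\eta_1/2\}.
\]
Suppose $\|\nabla E_0(v)\|_\infty\le\eta_2$. Since $|\lambda_l|\ge\frac12$, we get $|\theta(v_l)|\le\zeta/2$. So $v\in[-\zeta,1+\zeta]^m$, where $\nabla\tilde f=\nabla f$. Therefore
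\[
\big|s_l\partial_lf(v)+|\lambda_l|\theta(v_l)/\sigma\big|\le\eta_1/2 .
\]
We have $\theta(v_l)\ge0$ if $v_l>0$, and $\theta(v_l)\le0$ if $v_l<1$. Hence $\clip\,v$ is an $\eta_1$-root in Lemma~\ref{lem:minmax}, and $v$ decodes.

Both $E_0-Q$ and its gradient are bounded by $\poly$ on all of $\R^m$. Set
\[
E=Q+\big(1-\alpha(\|v\|^2/R^2-1)\big)(E_0-Q).
\]
For $\|v\|\ge R$ we have $\|\nabla E(v)\|\ge R/2-\poly$, which exceeds $\sqrt m$ for large $R$. For $\|v\|<R$ we have $E=E_0$.
\end{proof}

The next lemma replaces all $p$ unstable directions by one scalar feedback.

\begin{lemma}\label{lem:scalar}
There are shallow $U,h:\R^m\to\R$ and a small $\eta_3<1$ such that:
\begin{enumerate}
\item[(i)] if $\|v\|\ge2R$, then $h(v)=0$ and $\nabla U(v)=(\Lambda+pI)v$;
\item[(ii)] every $v$ with $\|\nabla U(v)+h(v)\one\|_\infty\le\eta_3$ decodes.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\mu\in[0,p]$ define $\nu(\mu)\in\R^m$ by
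\[
\nu_l(\mu)=\frac{\cos\pi\mu}{\lambda_l+\mu},\qquad\text{so that}\qquad(\Lambda+\mu I)\nu=\cos(\pi\mu)\one .
\]
For negative $\lambda_l$, the entry $\nu_l$ equals $\pm\sin(\pi t)/t$ with $t=\lambda_l+\mu$. So $\nu$ is smooth, its entries have bounded first and second derivatives, and $\|\nu\|_\infty\le\pi$. For each $\mu$ there is an index $j$ with $|\lambda_j+\mu|\le\frac12$. It satisfies $|\nu_j|\ge2$, and $|\lambda_l+\mu|\ge\frac12$ for all $l\ne j$.

Let $\bar\mu(t)=p\,\alpha(t/R^2-2)$. With $\mu=\bar\mu(\|v\|^2)$, define
\[
U(v)=E(v)+\frac12\int_0^{\|v\|^2}\bar\mu(t)\,dt,\qquad h(v)=(1-\cos\pi\mu)\frac{\ip{\nu(\mu)}{v}}{\|\nu(\mu)\|^2}.
\]
Both are shallow, since $\|\nu\|\ge2$ and $h$ has the form $\sum_lv_lg_l(\|v\|^2)$. We have $\nabla U=\nabla E+\mu v$. Part (i) follows because $p$ is even.

Write $r=\nabla U(v)+h(v)\one$. If $\|v\|^2\le2R^2$, then $\mu=0$ and $r=\nabla E(v)$. Otherwise $\nabla E(v)=\Lambda v$. In that case decompose $v=c\nu+w$ with $w_j=0$. Then
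\[
r=(c+\beta)\one+(\Lambda+\mu I)w,\qquad \beta=(1-\cos\pi\mu)\frac{\ip{\nu}{w}}{\|\nu\|^2},\qquad|\beta|\le\|w\| .
\]
Coordinate $j$ gives $c+\beta=r_j$. The other coordinates give $|w_l|\le2|r_l-r_j|\le4\|r\|_\infty$. Hence $\|w\|\le4\sqrt m\|r\|_\infty$ and $|c|\le5\sqrt m\|r\|_\infty$, and so
\[
1<\|v\|\le20m\|r\|_\infty .
\]
Part (ii) follows from Lemma~\ref{lem:E} with $\eta_3=\min\{\eta_2,1/(20m)\}$.
\end{proof}

\begin{lemma}\label{lem:loop}
Let $0<\bar\epsilon<\delta(C)$. There are $c_0>0$ and trigonometric polynomials $\gamma:\R\to(0,1)^k$ and $\vartheta:\R\to\R$, with rational coefficients, such that for all $t$ and $\varphi$,
\begin{equation}\label{drive}
\|\varphi-C(\gamma(t))\|_\infty\le\bar\epsilon\quad\Longrightarrow\quad\vartheta'(t)+\ip{\varphi}{\gamma'(t)}\ge c_0 .
\end{equation}
\end{lemma}
\begin{proof}
For a path $\gamma$ in the open cube, let $I(\gamma)=\int\big(\ip{C(\gamma)}{\gamma'}-\bar\epsilon\|\gamma'\|_1\big)$. Suppose that $I\le0$ on all closed polygons. Let $V(y)$ be the supremum of $I$ over polygonal paths from the center of the cube to $y$. It is finite, because each such path can be closed by a segment.

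We have $V(y')-V(y)\ge I([y,y'])$ for all $y,y'$. So $V$ is Lipschitz, and at points of differentiability $\ip{\nabla V-C}{w}\ge-\bar\epsilon\|w\|_1$ for every $w$. Thus $\|\nabla V-C\|_\infty\le\bar\epsilon$ almost everywhere. Dilate $V$ slightly about the center and mollify it. Uniform continuity of $C$ gives $\delta(C)\le\bar\epsilon$, a contradiction.

Hence some closed polygon has $I>0$. Its Fej\'er means stay in the open cube and converge uniformly, and their derivatives converge in $L^1$. So some trigonometric polynomial $\gamma$ in the open cube has $I(\gamma)>0$, and we may take its coefficients rational. The integrand $\iota(t)$ of $I(\gamma)$ is continuous, with mean $2c_0>0$. The function $2c_0-\iota$ has mean zero, so it is uniformly within $c_0$ of $\vartheta'$ for some rational trigonometric polynomial $\vartheta$. Then $\vartheta'+\iota\ge c_0$, which implies \eqref{drive}.
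\end{proof}

\begin{lemma}\label{lem:compile}
Let $\Psi$ be shallow, $W$ a polynomially bounded box, and $\eta$ small. In polynomial time one can construct a quadratic $q(w,\xi)$, with polynomially bounded rational coefficients and with $\xi$ ranging over a unit cube, such that the following holds. For every $w\in W$ and every $\xi$ that is $1$-stationary for $q(w,\cdot)$,
\[
\|\nabla_wq(w,\xi)-\nabla\Psi(w)\|_\infty\le\eta .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: one variable per gate.} Cut off each gate function $g_j$ outside a neighborhood of the range that it sees on $W$. Then $g_j,g_j',g_j''$ are globally bounded by $\poly$. Introduce a variable $t_j\in[-T,T]$ for the output of gate $j$. Let $\ell_0(w,t)$ be the output form, let $G_j(w,t)=g_j(\ell_j(w,t))$, and put
\[
\Psi_1(w,t)=\ell_0(w,t)+\frac T2\|t-G(w,t)\|^2,\qquad r=T(t-G(w,t)).
\]
Let $J=\partial_tG$. Then $J^s=0$, where $s$ is the number of layers, so $\|(I-J)^{-1}\|\le\poly$. Also
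\[
\nabla_t\Psi_1=\nabla_t\ell_0+(I-J)^\top r,\qquad\nabla_w\Psi_1=\nabla_w\ell_0-(\partial_wG)^\top r .
\]
Suppose $t$ is $(1/T)$-stationary for $\Psi_1(w,\cdot)$. We claim that each $t_j$ is interior and that $|r_j|\le\poly$, independently of $T$. Argue from the last layer backward. Given the claim for later layers, $|\partial_{t_j}\Psi_1-r_j|\le\poly$. At $t_j=\pm T$ we would have $\pm r_j\ge T(T-\poly)$, contradicting stationarity for large $T$. So $t_j$ is interior, and the bound on $r_j$ follows.

A forward induction now shows that $t$ is within $\poly/T$ of the true gate values at $w$. Moreover, $r$ is within $\poly/T$ of $-(I-J)^{-\top}\nabla_t\ell_0$. By the chain rule, $\nabla\Psi(w)$ equals $\nabla_w\ell_0+(\partial_wG)^\top(I-J)^{-\top}\nabla_t\ell_0$ evaluated at the true gate values. Hence $\|\nabla_w\Psi_1-\nabla\Psi\|_\infty\le\poly/T$. Fix $T\ge1/\eta$ so that this is at most $\eta/2$.

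\emph{Step 2: piecewise quadratics.} Expand the squares in $\Psi_1$. Each term is a function of one affine form, except for the products $t_jg_j(\ell_j)$. Let $\hat g_j$ be an antiderivative of $g_j$, and replace this product by
\[
\big[\hat g_j(\ell_j+\sigma t_j)-\hat g_j(\ell_j)\big]/\sigma .
\]
On the box this changes the gradient by at most $\sigma\cdot\poly$. Choose $\sigma$ small. We now have a sum of terms $\psi(\ell)$, each with $\psi'$ polynomially Lipschitz.

Approximate each $\psi'$ by a piecewise linear function on a fine grid, with rational values at the nodes, and integrate. The result is a quadratic plus a linear combination of terms $(\ell-c)_+^2$. A negative coefficient can be made positive by the identity $-u_+^2=(-u)_+^2-u^2$. We obtain
\[
\Psi_2(w,t)=q_0(w,t)+\sum_i\frac{a_i}2(u_i)_+^2,\qquad\|\nabla\Psi_2-\nabla\Psi_1\|_\infty\le\frac1{4T}.
\]
Here $q_0$ is quadratic, $a_i>0$, and $u_i$ is affine in $(w,t)$. The number of terms and all coefficients are polynomially bounded.

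\emph{Step 3: one variable per kink.} For a large $B\ge\max_i\max|u_i|$, let
\[
q=q_0(w,t)+\sum_i\frac{a_i}2(u_i+B\xi_i)^2,\qquad\xi_i\in[0,1].
\]
Suppose $\xi_i$ is $1$-stationary, and write $\phi_i=a_i(u_i+B\xi_i)$, so that $\partial_{\xi_i}q=B\phi_i$. Then $\phi_i\ge-1/B$, by stationarity if $\xi_i<1$ and by the choice of $B$ if $\xi_i=1$. If $\xi_i=0$, then $\phi_i=a_iu_i$. If $\xi_i>0$, then $a_iu_i\le\phi_i\le1/B$. In both cases $|\phi_i-a_i(u_i)_+|\le2/B$. For large $B$ it follows that $\|\nabla_{(w,t)}q-\nabla\Psi_2\|_\infty\le1/(4T)$.

Finally, rescale each $t_j$ to $[0,1]$ and include it in $\xi$. A residual of $1$ in the rescaled variable is a residual of $1/(2T)$ in $t_j$. So $1$-stationarity of $\xi$ makes $t$ a $(1/T)$-stationary point of $\Psi_1(w,\cdot)$. The total error in $\nabla_w$ is at most $\eta/2+1/(2T)\le\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
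\begin{proof}
\emph{Part (a).} Fix a rational polynomial $V$ and a rational $\epsilon_1>0$ with $\|C-\nabla V\|_\infty\le\epsilon-\epsilon_1$ on the cube. It suffices to find an $\epsilon_1$-stationary point of $\phi(x)=\frac12x^\top Ax+b^\top x+V(y)$. Let $L'=L+O(1)$ bound $|\partial_i^2\phi|$, and start at a point of the grid of mesh $s=1/\lceil L'/\epsilon_1\rceil$. If a coordinate violates stationarity, one grid step in that coordinate lowers $\phi$ by at least $\epsilon_1s/2$. The range of $\phi$ is $O(d^2L)$, so the process stops after $O(d^2L^2)$ steps.

\emph{Membership in (b).} Replace $C$ by a rational polynomial mapping within $\epsilon/2$ of it, and call the new reduced mapping $\tilde\PP$. Finding an approximate fixed point of a polynomial-time computable, polynomially Lipschitz self-map of a cube is in PPAD \cite{papa,ey}. Apply this to $x\mapsto x^+=\clip(x-\tilde\PP(x))$. If $\|x^+-x\|_\infty\le\eta$, then $x^+$ is an $O(dL\eta)$-root of $\tilde\PP$. A small $\eta$ suffices.

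\emph{Hardness in (b): construction.} After dividing $C$ and $\epsilon$ by a fixed integer, we may assume $\delta(C)\le1$. Fix $\epsilon<\epsilon'<\bar\epsilon<\delta(C)$. Take $\gamma,\vartheta,c_0$ from Lemma~\ref{lem:loop} and $U,h,\eta_3$ from Lemma~\ref{lem:scalar}. Let $y_0$ be the center of $[0,1]^k$, let $\zeta=\eta_3/2$, and fix a large $R'\ge2R+\max|h|$.

For $(v,z)\in[-R',R']^{m+1}$ and $y\in[0,1]^k$, define
\begin{align*}
\alpha_\pm&=\alpha\big(\pm(z-h(v))/\zeta\big),\\
\Gamma(v,z)&=y_0+\alpha_+\big(\gamma(K_2z)-y_0\big)+\alpha_-\big(\gamma(-K_2z)-y_0\big),\\
\Phi(v,z)&=K_1\big(U(v)+z\ip{\one}{v}\big)+\alpha_+\vartheta(K_2z)+\alpha_-\vartheta(-K_2z),\\
\Psi(y,v,z)&=\Phi(v,z)+\tfrac{K_0}2\|y-\Gamma(v,z)\|^2 .
\end{align*}
The large parameters $K_0,K_1,K_2$ are chosen below, in this order. The function $\Psi$ is shallow. Apply Lemma~\ref{lem:compile} to it with accuracy at most $\epsilon'-\epsilon$, and rescale $(v,z)$ to the unit cube. The gradient of the resulting quadratic, with $y$ listed first, is $Ax+b$ for a symmetric $A$, and all entries are polynomially bounded. This is our instance of $\Root(C,\epsilon)$.

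Consider any $\epsilon$-root. Its block $\xi$ is $1$-stationary, and undoing the rescaling only decreases residuals. By Lemma~\ref{lem:compile}, the block $(v,z)$ is $2$-stationary for $\Psi$, and $y$ is an $\epsilon'$-root of $K_0(y-\Gamma)+C(y)$.

\emph{The block $y$.} At most one of $\alpha_\pm$ is nonzero. So $\Gamma$ lies in the convex hull of $y_0$ and the loop, at a fixed distance from the boundary of the cube. For a large constant $K_0$, the point $y$ must therefore be interior. Thus $\varphi=K_0(\Gamma-y)$ satisfies $\|\varphi-C(y)\|_\infty\le\epsilon'$. In particular, $\varphi=O(1)$ and $y-\Gamma=O(1/K_0)$. By uniform continuity of $C$, we can fix $K_0$ so that
\[
\|\varphi-C(\Gamma)\|_\infty\le\bar\epsilon .
\]
Note also that $\nabla_{(v,z)}\Psi=\nabla\Phi+(\partial\Gamma)^\top\varphi$.

\emph{The block $v$.} The functions $\gamma$ and $\vartheta$ are bounded, and $\|\nabla_v\alpha_\pm\|\le\poly$. Hence
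\[
\|\nabla_v\Psi-K_1(\nabla U(v)+z\one)\|_\infty\le\poly,
\]
with a bound independent of $K_1$ and $K_2$. Fix $K_1$ so large that $v$ is an $(\eta_3/2)$-root of $\nabla U+z\one$.

\emph{The scalar $z$.} Choose $K_2$ with $K_2c_0>K_1mR'+2$. Suppose $z-h(v)\ge\zeta$. Then $\alpha_+=1$, $\alpha_-=0$, their derivatives vanish, and $\Gamma=\gamma(K_2z)$. By \eqref{drive},
\[
\partial_z\Psi=K_1\ip{\one}{v}+K_2\big(\vartheta'(K_2z)+\ip{\varphi}{\gamma'(K_2z)}\big)>2 .
\]
This contradicts stationarity, since $z>h(v)>-R'$. If $z-h(v)\le-\zeta$, the loop is traversed backward. The same computation gives $\partial_z\Psi<-2$ with $z<R'$, again a contradiction.

So $|z-h(v)|<\zeta$, and $v$ is an $\eta_3$-root of $\nabla U+h\one$ on $[-R',R']^m$. If $v_l=\pm R'$, Lemma~\ref{lem:scalar}(i) shows that coordinate $l$ of this mapping has the sign of $v_l$ and magnitude at least $R'/2\ge1$. This is impossible at an $\eta_3$-root. Thus $v$ is interior, and it decodes by Lemma~\ref{lem:scalar}(ii).
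\end{proof}

\section{Federated Linear Double-Sequence Approximation}
\begin{proof}[Proof of Corollary~\ref{cor:fed}]
Let $C(y)=(0,\omega y_1)$. For $V=\omega(2y_1y_2-y_1+y_2)/4$ we have
\[
C-\nabla V=\tfrac\omega4\,(1-2y_2,\ 2y_1-1),
\]
so $\delta(C)\le\omega/4$. For any $V$, the circulation of $C-\nabla V$ around the unit square is $\omega$. The boundary consists of four axis-parallel unit segments, so $\delta(C)\ge\omega/4$. Now apply Theorem~\ref{thm:main} and \eqref{oneentry}.
\end{proof}

\textbf{Removing the box}: The formulation in \cite{fedmsa} is unconstrained, and the hardness carries over to it. Add the gradient field $K(x-\clip\,x)$ to both $\PP^m$. Suppose the new reduced mapping has maximum norm at most $\epsilon$ at $x\in\R^d$, and let $t=\|x-\clip\,x\|_\infty$. Then $Kt\le\epsilon+O(dL)(1+t)$, so $t=O(dL/K)$ for large $K$. By the sign of the added term, $\clip\,x$ is an $(\epsilon+O(d^2L^2/K))$-root of \eqref{oneentry}. Hence every $\epsilon<\tau^2/4$ remains PPAD-hard. An exact zero still exists, because the new field points outward on a large cube.

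\section{Nearly Common-Payoff Games}
In this section $n$ denotes the number of blocks of actions. We first build a game with one disputed entry that forces both players to use every action.

\begin{lemma}\label{lem:cycle}
Let $n\ge3$ be odd. In polynomial time one can construct rational $H,H'\in[0,2]^{n\times n}$ with $H'-H=\frac1{8n}e_ne_n^\top$, and probability vectors $\bar p,\bar q$ with entries at least $\frac3{4n}$, such that:
\begin{enumerate}
\item[(i)] every $\frac1{64n^3}$-well-supported equilibrium of $(H,H')$ has full support;
\item[(ii)] if $q\in\R^n$ has sum one and $\|Hq-a\one\|_\infty\le\beta$ for some $a\in\R$, then $\|q-\bar q\|_\infty\le2n^2\beta$. The same holds for $H'^\top$ and $\bar p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w=1/(16n^2)$ and read indices modulo $n$. The nonzero entries of $H$ are
\[
H_{ii}=1+(2i-1)w\quad(i\in[n]),\qquad H_{i,i+1}=1+2iw\quad(i<n),\qquad H_{n1}=1 .
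\]
The matrix $H'$ is the same, except that $H'_{n1}=1+2nw$. At the end we swap columns $1$ and $n$, which moves the disputed entry to $(n,n)$. For every $i$,
\begin{equation}\label{slope}
H_{i+1,i+1}=H_{i,i+1}+w,\qquad H'_{i,i+1}=H'_{ii}+w .
\end{equation}

(i) Let $(p,q)$ be $\kappa$-well-supported, where $\kappa=w/(4n)$. Suppose $p_i>0$ and $q_i=0$. By \eqref{slope}, $(Hq)_{i+1}\ge(Hq)_i+wq_{i+1}$. So $q_{i+1}\le\kappa/w$, and $(Hq)_i\le1/(2n)$. But the entries of $Hq$ sum to at least $2$, so $(Hq)_i\ge2/n-\kappa$, a contradiction. Hence $p_i>0$ implies $q_i>0$. The same argument for $H'^\top p$ shows that $q_i>0$ implies $p_{i-1}>0$. Going around the cycle proves (i).

(ii) Write $H=I+S+E$, where $S$ is the cyclic shift and $\|E\|_{\infty\to\infty}\le4nw$. As $n$ is odd, $(I+S)^{-1}=\frac12\sum_{l=0}^{n-1}(-S)^l$. Therefore $\|(I+S)^{-1}E\|_{\infty\to\infty}\le\frac18$ and $\|H^{-1}\|_{\infty\to\infty}\le n$. Since $(I+S)^{-1}\one=\frac12\one$, the entries of $H^{-1}\one$ lie in $[\frac37,\frac47]$. Let $\bar q$ be this vector normalized to sum one.

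The hypothesis gives $q=a'\bar q+u$ for a scalar $a'$, with $\|u\|_\infty\le n\beta$. Summing the coordinates gives $|a'-1|\le n^2\beta$, and the claim follows. The proof for $H'^\top$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:games}]
Membership is standard \cite{papa}. For hardness, we reduce from finding a $\frac15$-root of $\PP(x)=Ax+b+x_1e_2$, which is PPAD-hard by Corollary~\ref{cor:fed}. Let $n\in\{d+1,d+2\}$ be odd, and take $H,H',\bar p,\bar q$ from Lemma~\ref{lem:cycle}. We choose a large integer $K$ and then a large integer $1/\eta$, both polynomial in $(d,L)$. The notation $O(\cdot)$ hides factors that are polynomial in $(d,L,K)$ and independent of $\eta$.

\emph{The game.} Each player has actions $(i,s)$ with $i\in[n]$. Here $s\in\{0,\eta,2\eta,\dots,1\}$ if $i\le d$, and $s=0$ if $i>d$. Put
\begin{gather*}
r'=e_n-e_1,\qquad r=-8n\,r',\qquad\beta=r^\top H'r',\\
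a=H'^\top r-(r^\top H'\bar q)\one,\qquad a'=Hr'-(\bar p^\top Hr')\one .
\end{gather*}
The vectors $r$ and $r'$ have sum zero, and $r^\top(H'-H)r'=-1$. Hence
\begin{equation}\label{taps}
\ip{a}{\bar q}=\ip{a'}{\bar p}=0,\qquad\ip{a}{r'}=\beta,\qquad\ip{a'}{r}=\beta+1 .
\end{equation}
Pad $A$ and $b$ with zeros. Let $J=\frac12A-KI-\beta e_1e_2^\top$ and $\phi_i(s)=\frac12(Ks^2+b_is)$. For row $(i,s)$ and column $(j,t)$, define
\[
W=\eta\Big(\frac{1_{\{i=1\}}\,s\,a_j}{\bar p_1}+\frac{1_{\{j=2\}}\,t\,a'_i}{\bar q_2}\Big)-\eta^2\Big(\frac{J_{ij}\,st}{\bar p_i\bar q_j}+\frac{\phi_i(s)}{\bar p_i}+\frac{\phi_j(t)}{\bar q_j}\Big).
\]
The payoffs are $G=H_{ij}+W$ and $G'=H'_{ij}+W$. Block $n$ has a single action, so these matrices differ in exactly one entry.

\emph{Block masses.} Consider an $\eta^3$-well-supported equilibrium, and let $p,q\in\R^n$ be its block masses. Since $W=O(\eta)$, the pair $(p,q)$ is $O(\eta)$-well-supported in $(H,H')$. For small $\eta$, Lemma~\ref{lem:cycle}(i) shows that every block is played. The entries of $Hq$ then agree up to $O(\eta)$, and so do those of $H'^\top p$. By Lemma~\ref{lem:cycle}(ii), $p=\bar p+O(\eta)$ and $q=\bar q+O(\eta)$.

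Let $x_i$ be the conditional mean of $s$ in row block $i$, and $y_j$ that of $t$ in column block $j$. By \eqref{taps}, $\ip{a}{q}=O(\eta)$. So row $(i,s)$ earns
\[
(Hq)_i+\eta y_2a'_i+O(\eta^2)=\big(H(q+\eta y_2r')\big)_i+\text{const}+O(\eta^2),
\]
where the constant does not depend on the row. Every block is played, and $q+\eta y_2r'$ has sum one. Applying Lemma~\ref{lem:cycle}(ii) again, and arguing likewise for the columns, we get
\begin{equation}\label{masses}
q=\bar q-\eta y_2r'+O(\eta^2),\qquad p=\bar p-\eta x_1r+O(\eta^2).
\end{equation}

\emph{Choices within a block.} By \eqref{taps} and \eqref{masses},
\[
\ip{a}{q}=-\eta\beta y_2+O(\eta^2),\qquad\ip{a'}{p}=-\eta(\beta+1)x_1+O(\eta^2).
\]
The terms in $\beta$ cancel against the term $-\beta e_1e_2^\top$ of $J$. Put
\[
f=\tfrac12(Ay+b),\qquad g=\tfrac12(Ax+b)+x_1e_2 .
\]
Up to terms that are constant within a block, row $(i,s)$ and column $(j,t)$ earn, respectively,
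\[
-\frac{\eta^2}{\bar p_i}\Big[\frac K2s^2+s(f_i-Ky_i)+O(\eta)\Big],\qquad-\frac{\eta^2}{\bar q_j}\Big[\frac K2t^2+t(g_j-Kx_j)+O(\eta)\Big].
\]
For $i,j\le d$, each action that is played therefore minimizes its quadratic over $[0,1]$ up to $O(\eta)$. By strong convexity, it lies within $O(\sqrt\eta)$ of the minimizer, and so does the conditional mean. Restrict all vectors to their first $d$ coordinates. For small $\eta$,
\[
\|x-\hat x\|_\infty,\ \|y-\hat y\|_\infty\le K^{-2},\qquad\hat x=\clip(y-f/K),\quad\hat y=\clip(x-g/K).
\]

\emph{Decoding.} Let $B=(d+1)L+1$, which bounds $\|f\|_\infty$ and $\|g\|_\infty$. Then $\|x-y\|_\infty\le2B/K$, so $\|f+g-\PP(x)\|_\infty\le B^2/K$. If $x_i>3B/K$, then $\hat x_i,\hat y_i>0$. Consequently
\[
\hat x_i+\hat y_i\le x_i+y_i-(f_i+g_i)/K,
\]
which gives $f_i+g_i\le2/K$. Symmetrically, $x_i<1-3B/K$ implies $f_i+g_i\ge-2/K$. Round each coordinate of $x$ that is within $3B/K$ of an endpoint to that endpoint. This changes $\PP$ by at most $3B^2/K$. The result is a $((4B^2+2)/K)$-root of $\PP$, so $K=30B^2$ suffices.

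\emph{Accuracy.} A common affine map puts the payoffs in $[0,1]$, at the cost of a constant factor in accuracy. In a $T\times T$ game with payoffs in $[0,1]$, an $\epsilon^2/(8T)$-Nash equilibrium can be converted in polynomial time into an $\epsilon$-well-supported one \cite{cdt}. This proves hardness at some inverse-polynomial accuracy, and hence for exact equilibria. Finally, add polynomially many copies of a row and of a column that avoid the disputed entry. The matrices still differ in one entry, approximate equilibria map back by merging the copies, and $T^{-c}$ falls below the required accuracy.
\end{proof}

\end{document}
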